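# The Price of a Power Cap in Online Cloud Auctions for Emergency Demand Response

Claude

*Autonomous unpublished manuscript*

This article determines how much social welfare an online cloud auction must lose under the power cap of an emergency demand response (EDR) program. Zhou, Li and Wu (2018) stated a competitive ratio of $\ln\theta$ for this problem, where $\theta$ is the range of the bidders' unit values. We consider volume charges for electricity, and bids that cover their own electricity cost and are small relative to the servers and the cap. With $K$ resource types and at most $m$ server models, we prove that the optimal worst-case ratio, for fixed $K$ and $\theta\to\infty$, is
$$\big(N(K,m)+o(1)\big)\ln\theta,\qquad N(K,m)=\sum_{j=1}^{K}\min\Big\{m,\binom Kj\Big\}.$$
The coefficient is $K$ for identical servers and rises to $2^K-1$. The lower bound holds for every randomized algorithm. A deterministic posted pricing auction, truthful in bid values and penalties, matches it for multi-slot jobs with soft deadlines, time-varying caps and arbitrary server efficiencies. If jobs may prescribe arbitrary sets of slots in place of deadlines, the coefficient for fixed $m$ becomes $mK$.

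CCS Concepts: • **Theory of computation → Online algorithms**; **Algorithmic mechanism design**

Additional Key Words and Phrases: Demand response, lower bounds, posted prices, heterogeneous servers

## 1 INTRODUCTION

During an EDR event, a data center must keep its power draw below a level set by the grid. Jobs that use different resources on different servers then compete for the same energy. The provider has to decide how much energy to give to the present bid without knowing what later bids could do with it.

Zhou, Li and Wu (2018), abbreviated ZLW below, modelled this decision as an online auction. Each job runs on one server, in slots that need not be consecutive, and loses value if it finishes late. Power is linear in the utilization of each resource. ZLW state a competitive ratio that depends only on the range $\theta$ of values per unit of resource, and that equals $\ln\theta$ when electricity is free. This is essentially the ratio of a single online knapsack, and it suggests that the cap costs nothing.

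However, bounds on value per unit of *resource* do not bound value per unit of *power*. The latter also depends on the spread $\rho$ of the hardware's energy efficiencies. Standard online packing gives a ratio of order $\log(\theta\rho)$, which is unbounded for fixed $\theta$. This leaves open whether any guarantee independent of the efficiencies is possible.

We show that one is possible, and we find its leading constant. Let $\alpha^*(K,m,\theta)$ be the optimal ratio in the worst data center with $K$ resource types and at most $m$ server models. Under the value and small-bid assumptions of Section 3, and for $\theta\ge K$, Theorems 4.4 and 5.6 give
$$N\Big(1+\ln\frac{\theta}{K}\Big)\ \le\ \alpha^*(K,m,\theta)\ \le\ N\Big(\ln\theta+4\ln(1+\ln\theta)+O(K)\Big), \tag{1}$$
where $N=N(K,m)$. This number is the largest count of nonempty subsets of $K$ resources that $m$ inclusion chains can cover. With CPU, RAM and disk, it is 3 for one server model, 5 for two, and 7 for three or more. For $K\ge2$, no algorithm attains the ratio stated by ZLW, even asymptotically.

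The lower bound turns a chain decomposition into hardware on which $N$ kinds of job have widely separated efficiencies. For the upper bound, we must show that there are no further efficiency scales worth protecting. The difficulty is that a job cannot change servers, so congestion in one slot can force it to use an inefficient server in another. Our main tool is a rescheduling lemma that removes such waste from any offline solution at almost no loss.

Two further tight results mark the scope of (1). If the efficiency spread is at most $\rho$, the optimal ratio is asymptotically $\min\{N\ln\theta,\ln(\theta\rho)\}$. The full coefficient therefore needs a spread of about $\theta^{N-1}$. If deadlines are replaced by arbitrary calendars, the coefficient becomes $mK$, which grows without bound in $m$ even for one resource.

Section 2 discusses earlier work, and Section 3 defines the model. Sections 4 and 5 prove the two sides of (1). Section 6 treats peak charges and the variants above, and Section 7 concludes.

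## 2 RELATED WORK

For one knapsack with small items, the optimal ratio is $1+\ln\theta$ (Zhou et al. 2008). Zhang et al. (2017) obtain optimal posted prices for a single cloud resource, and Tan et al. (2022) incorporate supply costs. Sun et al. (2020) come within an additive one of the optimum for fractional multiple knapsacks with rate limits. Ekbatani et al. (2025) show that the leading logarithmic constant is still one for jobs with heterogeneous rewards and durations. These results do not cover a weighted constraint that joins all resources of all servers.

General online packing does cover such a constraint, but its guarantees depend on the spread of the coefficients (Buchbinder and Naor 2009). Similarly, the multidimensional knapsack bounds of Yang et al. (2021) depend on the spread of the capacities. Our upper bound depends on neither. Albers and Quedenfeld (2021) study how the number of server types affects a different problem, the minimization of operating and switching costs.

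We use several established ideas. Exponential prices come from Awerbuch et al. (1993), and their use in truthful auctions from Bartal et al. (2003). Lemma 5.3 is a version of the usual primal-dual analysis. Lemma 4.1 is the increasing-price argument of one-way trading and online booking (El-Yaniv et al. 2001; Ball and Queyranne 2009). Treating each complete schedule as an option follows the compact exponential formulation of ZLW, and geometric capacity classes are familiar from unsplittable flow (Bonsma et al. 2014). To our knowledge, the connection with chain covers, the rescheduling lemma and the resulting tight ratios are new.

## 3 SYSTEM MODEL

### 3.1 The Data Center and the Bids

Write $[n]=\{1,\dots,n\}$. Server $s\in[S]$ has capacity $c_{ks}>0$ of resource $k\in[K]$. That resource draws power $\beta_{ks}>0$ at full use, or $a_{ks}=\beta_{ks}/c_{ks}$ per unit. Two servers have the same *model* if all these parameters agree. The *efficiency spread* is $\rho=\max a_{ks}/\min a_{ks}$.

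Slot $t\in[T]$ has a power cap $E_t>0$ and an electricity price $h_t\ge0$. Slots with a zero cap can be deleted. Let $h=\max_t h_t$. All these data are known in advance.

Bid $i$ arrives in slot $t_i$ and requests a nonzero vector $r_i\in\mathbb R_{\ge0}^K$ for $w_i$ slots. Its *support* is $A_i=\{k:r_i^k>0\}$. We denote its largest and smallest positive demands by $\bar r_i$ and $\underline r_i$. On server $s$ it draws power
$$\pi_{is}=\sum_k a_{ks}r_i^k .$$

The value $b_i(\tau)$ of finishing in slot $\tau$ is the bidding price minus the lateness penalty, and is nonincreasing in $\tau$. We also allow a last admissible slot $D_i\le T$. ZLW have $D_i=T$, as does the lower bound in Section 4.

An *option* of bid $i$ is a pair $o=(s,X)$, where $X\subseteq\{t_i,\dots,D_i\}$ and $|X|=w_i$. Its net value is
$$v_o=b_i(\max X)-\pi_{is}\sum_{t\in X}h_t .$$
On arrival, each bid is irrevocably rejected or given one option. An allocation is *feasible* if it respects every server capacity and power cap in every slot. Its *social welfare* is the sum of its net values.

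### 3.2 Assumptions and Benchmark

**Assumption 1 (Values).** There are known $0<L\le U$ such that, for every bid $i$, possible completion slot $\tau$, server $s$ and resource $k\in A_i$,
$$Lw_i\|r_i\|_1+hw_i\pi_{is}\ \le\ b_i(\tau)\ \le\ Ur_i^k .$$

For $h=0$ these are the value bounds of ZLW, taken uniformly over resources. The term involving $h$ corresponds to their requirement that unit values exceed the electricity price. We normalize $L=1$ and $U=\theta$. Every option then satisfies
$$w_i\|r_i\|_1\le v_o\le\theta\,\underline r_i,\qquad\text{and hence}\qquad w_i\le\theta. \tag{2}$$

**Assumption 2 ($\delta$-small bids).** For all $i,k,s,t$, we have $r_i^k\le\delta c_{ks}$ and $\pi_{is}\le\delta E_t$.

ZLW assume smallness relative to the servers. We also require it relative to the cap. All our lower bounds hold for every $\delta>0$.

*Definition 3.1 (Optimal ratio).* An algorithm is $\alpha$-competitive if its expected welfare is at least $OPT/\alpha$ on every fixed admissible sequence, where $OPT$ is the optimal offline welfare. We define $\alpha^*(K,m,\theta)$ as the infimum of those $\alpha$ such that, for some $\delta>0$, every data center with $K$ resources and at most $m$ models admits an $\alpha$-competitive algorithm.

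*Definition 3.2 (Truthfulness).* An auction is truthful if reporting the true value function $b_i(\cdot)$ is a dominant strategy. As in ZLW's definition, misreports of $t_i$, $r_i$ and $w_i$ are not considered.

## 4 THE LOWER BOUND

We first reduce the task to finding bids whose values per unit of power cover a long range. We then build a data center that has such bids. Electricity is free throughout this section.

### 4.1 Increasing Phases and Chain Covers

**Lemma 4.1.** *Let an input consist of $n$ phases, and let $0<y_1<\dots<y_n$, $B>0$ and $\xi\ge0$. Suppose that:*

*(a) phase $j$ alone admits welfare $By_j$;*

*(b) for every feasible allocation there are $z_j\ge0$ with $\sum_jz_j\le B$ such that phase $j$ contributes welfare at most $y_j(z_j+\xi B)$.*

*Then every $\alpha$-competitive randomized algorithm satisfies*
$$(1+n\xi)\,\alpha\ \ge\ 1+\sum_{j<n}\Big(1-\frac{y_j}{y_{j+1}}\Big).$$

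*Proof.* Let $W_j$ be the expected welfare after phase $j$, with $W_0=0$. The input may stop after any phase, so $W_j\ge By_j/\alpha$. By (b) and summation by parts,
$$B(1+n\xi)\ge\sum_{j\le n}\frac{W_j-W_{j-1}}{y_j}=\frac{W_n}{y_n}+\sum_{j<n}W_j\Big(\frac1{y_j}-\frac1{y_{j+1}}\Big).$$
Substituting the bounds on $W_j$ proves the claim. □

Suppose the $y_j$ can be chosen freely in a finite union $Y$ of closed intervals. As the choice becomes finer, the right-hand side in Lemma 4.1 tends to
$$1+\int_Y\frac{dy}{y}+\sum_{\text{gaps }(y,y')\text{ of }Y}\Big(1-\frac y{y'}\Big). \tag{3}$$

A *chain* is a family of sets that is totally ordered by inclusion.

**Lemma 4.2.** *Any $m$ chains cover at most $N(K,m)$ nonempty subsets of $[K]$. Some collection of at most $m$ disjoint chains covers exactly that many.*

*Proof.* A chain contains at most one set of each size, which gives the upper bound.

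By the theorem of de Bruijn et al. (1951), the subsets of $[K]$ can be partitioned into chains, each having one set of every size $j,j+1,\dots,K-j$ for some $j$. Such a chain contains a set of size $l$ exactly when it has at least $|K-2l|+1$ members. Thus the $\binom Kl$ chains that meet size $l$ are the longest ones. Take the $m$ longest chains, or all of them if there are fewer. They contain $\min\{m,\binom Kl\}$ sets of each size $l$. □

### 4.2 From Chains to Servers

Let $A_1,\dots,A_n$ be distinct nonempty subsets of $[K]$, listed in nonincreasing order of size and partitioned into chains. Fix $M\ge1$. There is a single slot, with cap $1$.

Create one server $s$ for each chain, and set $\beta_{ks}=1$ for all $k$. Set $c_{ks}=M^j$, where $j$ is the largest index such that $A_j$ belongs to chain $s$ and contains $k$. If there is no such index, use $j=1$. The efficiency spread is at most $M^{n-1}$.

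A *unit of $A$* consists of one unit of each resource in $A$. On server $s$ it draws power $a_s(A)=\sum_{k\in A}a_{ks}$. Put $\eta_l=1/\min_s a_s(A_l)$.

**Lemma 4.3.** *We have $M^l/|A_l|\le\eta_l\le M^l$ for each $l$. If $\theta\ge K$, every randomized algorithm for this data center has ratio at least (3), with*
$$Y=\bigcup_{l\le n}Y_l,\qquad Y_l=\big[\,|A_l|\eta_l,\ \theta\eta_l\,\big].$$

*Proof.* On the server whose chain contains $A_l$, each $k\in A_l$ has capacity at least $M^l$. Hence $a_s(A_l)\le|A_l|M^{-l}$, which gives the lower estimate.

For the upper estimate, suppose some server $s$ had $c_{ks}>M^l$ for all $k\in A_l$. Each such $k$ would lie in a set of chain $s$ with index greater than $l$. The largest of these sets would contain $A_l$. But it differs from $A_l$ and has no greater size, which is impossible. So $a_s(A_l)\ge M^{-l}$ on every server.

For $v\in[|A_l|,\theta]$, form a phase that requests $\eta_l$ units of $A_l$ at value $v$ per unit. Divide it into enough equal bids to satisfy Assumption 2. Assumption 1 holds by the choice of $v$.

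On its most efficient server, the whole phase draws power $1$. Since all $\beta_{ks}=1$, it also respects the capacities there. Its value is $y=v\eta_l$, and no placement of any of its bids earns more than $y$ per unit of power. Every $y\in Y$ arises in this way. Present such phases in increasing order of $y$, and apply Lemma 4.1 with $B=1$, $\xi=0$ and $z_j$ equal to the power given to phase $j$. □

**Theorem 4.4.** *For $\theta\ge K$, we have $\alpha^*(K,m,\theta)\ge N(K,m)\,(1+\ln(\theta/K))$.*

*Proof.* Use the $n=N(K,m)$ sets of Lemma 4.2, and take $M>\theta$. Since $Y_l\subseteq[M^l,\theta M^l]$, the intervals are disjoint. Lemma 4.3 gives the lower bound
$$1+\sum_{l\le n}\ln\frac{\theta}{|A_l|}+(n-1)\Big(1-\frac\theta M\Big).$$
Now use $|A_l|\le K$ and let $M\to\infty$. □

### 4.3 Consequences for the Published Guarantee

The effect is visible at moderate parameters. Take identical unit-capacity servers with $\beta_{\rm CPU}=60$, $\beta_{\rm RAM}=0.2$ and $\theta=10$, all within the ranges of ZLW's simulations. Impose a tight cap $E\le0.2S$. CPU-only and RAM-only phases give $Y=[1/60,1/6]\cup[5,50]$ with $B=E$. By (3), every algorithm has ratio above $6.57$, whereas $1+\ln\theta<3.31$.

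The gap in the proof of ZLW's Theorem 4.9 concerns dual feasibility. Their scheduler discards slots whose cap is exhausted, but leaves the price of power at $h_t$. The dual constraints of the discarded schedules need not hold.

In fact, their auction has unbounded ratio for fixed $\theta>1$. Take one slot with cap $1/M$, and one server with two unit capacities and $\beta=(1,1/M)$, where $M>1$. Bids for a total of $1/M$ units of the first resource, worth $\theta$ per unit, are accepted and exhaust the cap. Bids for one unit of the second resource, also worth $\theta$ per unit, are then refused. The ratio is $M$.

## 5 AN ASYMPTOTICALLY OPTIMAL ONLINE AUCTION

Section 5.1 identifies at most $N=N(K,m)$ efficiency scales in each slot. Section 5.2 gives each scale a share of the cap, and Section 5.3 analyzes the resulting auction. We use the parameters
$$H=1+\ln\theta,\qquad \varepsilon=\frac1{10H},\qquad \Gamma=K2^K,\qquad \Lambda=\frac{36\cdot2^KH}{\varepsilon}.$$

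### 5.1 The Efficiency Scales of a Slot

For a nonempty $A\subseteq[K]$, let $C_t^A$ be the largest fractional number of units of $A$ that the empty data center can run in slot $t$. Call $\eta_t^A=C_t^A/E_t$ the *yield* of $A$ in that slot.

To compute it, represent server $s$ by an interval of length $\min_{k\in A}c_{ks}$. Lay these intervals end to end in nondecreasing order of $a_s(A)$. We call the result $[0,Z]$ the *server line* of $A$. Let $P(y)$ be the power needed to fill $[0,y]$ with units of $A$. The function $P$ is increasing and convex, with $P(0)=0$, and
$$C_t^A=\max\{y\le Z:P(y)\le E_t\}.$$

**Lemma 5.1.** *Fix $A$ and omit it from the notation.*

*(a) If $C_\sigma<C_t$, then $\eta_\sigma\ge\eta_t$.*

*(b) If $0<\kappa\le C_\sigma$, the server $s$ at a uniformly random point of $(\kappa/2,\kappa]$ satisfies $\mathbb E[a_s(A)]\le2/\eta_\sigma$.*

*Proof.* By convexity, $P(y)/y$ is nondecreasing. In (a) we have $C_\sigma<Z$, so $P(C_\sigma)=E_\sigma$. Hence $1/\eta_\sigma=P(C_\sigma)/C_\sigma\le P(C_t)/C_t\le1/\eta_t$. In (b), the expectation is at most $2P(\kappa)/\kappa\le2P(C_\sigma)/C_\sigma\le2/\eta_\sigma$. □

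**Lemma 5.2.** *In each slot, the nonempty supports can be partitioned into at most $N$ groups so that yields within a group differ by a factor of at most $\Gamma$.*

*Proof.* If $m\ge2^K$, then $N=2^K-1$ and singleton groups suffice. Otherwise, let model $\mu$ have $n_\mu$ servers, and define
$$\gamma_{k\mu}=\min\{n_\mu c_{k\mu},\,E_t/a_{k\mu}\},\qquad F(A)=\max_\mu\min_{k\in A}\gamma_{k\mu}.$$
The servers of model $\mu$ can run at most $\min_{k\in A}\gamma_{k\mu}$ units of $A$. They can run a $1/K$ fraction of this amount, since each resource then draws at most $E_t/K$. Thus
$$F(A)/K\le C_t^A\le mF(A).$$
Group the supports by their value of $F$. Yields within a group differ by a factor of at most $mK\le\Gamma$.

It remains to count the values of $F$. For each value $y$, choose $A$ and $\mu$ that attain it, and put $A^y=\{k:\gamma_{k\mu}\ge y\}$. By definition $F(A^y)\ge y$. Since $A^y\supseteq A$, we also have $F(A^y)\le F(A)=y$. Distinct values therefore give distinct nonempty sets. The sets obtained from one model form a chain, so Lemma 4.2 bounds their total number by $N$. □

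For a group $\mathcal G$ of slot $t$, write $\eta_t^{\mathcal G}=\min_{A\in\mathcal G}\eta_t^A$.

### 5.2 Online Auction Design

We sell divisible *items*. Option $o$ uses a fraction $f_{oj}$ of item $j$, and the whole item has a reserve price $p_j^0>0$. The following rule has a parameter $R\ge1$, and we set $\lambda=1+\ln R$.

**Algorithm 1: Exponential posted pricing**

1. Initialize the sold fraction $z_j$ of every item to zero.
2. When bid $i$ arrives, post the prices $p_j=p_j^0e^{\lambda z_j}$.
3. Among its options that fit in the unsold fractions, find one that maximizes $v_o-\sum_jp_jf_{oj}$.
4. If this maximum is positive, allocate that option, charge its electricity cost plus $\sum_jp_jf_{oj}$, and add $f_{oj}$ to each $z_j$. Otherwise reject the bid.

Our auction $A_{cap}$ runs this rule with
$$R=\theta\,2^K\Gamma\Lambda/\varepsilon^2=36000\,K\,8^KH^4\theta$$
and two kinds of item.

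*Server items.* There is an item for each triple $(k,s,t)$, with reserve price $\varepsilon c_{ks}$. A job running on $s$ in slot $t$ uses the fraction $r_i^k/c_{ks}$.

*Power items.* Each group $\mathcal G$ of slot $t$ has a budget $B_t=(1-\varepsilon)E_t/N$, with reserve price $\varepsilon\eta_t^{\mathcal G}B_t/\Lambda$. A job running on $s$ in slot $t$ uses the fraction $\pi_{is}/B_t$ of the item whose group contains $A_i$. The exception is a job with
$$\pi_{is}\,\eta_t^{A_i}\le\varepsilon2^{-K}\underline r_i . \tag{4}$$
Such a job is *exempt* in that slot and uses no power item there.

The exemption handles servers that are much more efficient than the yield suggests. The reserve price excludes servers that are much less efficient. Each power price then has to cover only a range of $\theta^{1+o(1)}$ for fixed $K$.

### 5.3 Theoretical Analysis

We first record a general property of Algorithm 1. A *fractional allocation of the items* assigns weights $x_o\ge0$ to options, with total at most one for each bid, such that $\sum_ox_of_{oj}\le1$ for each item.

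**Lemma 5.3.** *Suppose that all $f_{oj}\le\lambda^{-2}$, and that $v_o\le Rp_j^0f_{oj}$ whenever $f_{oj}>0$. Then the welfare $ALG$ of Algorithm 1 satisfies*
$$(\lambda+2)\,ALG\ \ge\ \sum_ox_o\Big(v_o-\sum_jp_j^0f_{oj}\Big)$$
*for every fractional allocation $x$ of the items.*

*Proof.* If an option does not fit in item $j$, then $z_j>1-\lambda^{-2}$. Hence $p_j\ge p_j^0e^{\lambda-1}=Rp_j^0$, and the option has nonpositive utility.

Let $u_i\ge0$ be the utility obtained by bid $i$, and let $p_j^*$ be the final prices. Prices only increase, so every option of bid $i$ satisfies $v_o\le u_i+\sum_jp_j^*f_{oj}$. The right-hand side of the lemma is therefore at most
$$\sum_iu_i+\sum_j(p_j^*-p_j^0).$$
A sale of option $o$ increases $p_j$ by
$$p_j(e^{\lambda f_{oj}}-1)\le\lambda e^{1/\lambda}p_jf_{oj}\le(\lambda+2)p_jf_{oj}.$$
That sale thus contributes at most $u_i+(\lambda+2)\sum_jp_jf_{oj}\le(\lambda+2)v_o$ to the preceding sum. Rejected bids contribute nothing. □

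**(i) Feasibility, Truthfulness and Running Time.**

**Theorem 5.4.** *$A_{cap}$ is feasible and truthful. After $2^K\mathrm{poly}(K,S,T)$ preprocessing, it takes $O(ST(K+\log T))$ arithmetic operations per bid.*

*Proof.* No item is oversold. Hence the server capacities hold, and nonexempt jobs draw at most $(1-\varepsilon)E_t$ in slot $t$.

Suppose the exempt jobs with support $A$ draw power $\Pi>0$ in slot $t$. Let $\zeta=\min\{1,E_t/\Pi\}$. Replace each of these jobs by $\zeta\underline r_i$ units of $A$ on the same server. These units respect the capacities and the cap, so $\zeta\sum_i\underline r_i\le C_t^A$. Summing (4) gives
$$\min\{\Pi,E_t\}=\zeta\Pi\le\varepsilon2^{-K}C_t^A/\eta_t^A=\varepsilon2^{-K}E_t .$$
Thus $\Pi\le\varepsilon2^{-K}E_t$. Over all supports, exempt jobs draw at most $\varepsilon E_t$, so the cap holds.

The offered options and their payments do not depend on the bidder's reported values. The bidder receives the best choice for its report, with rejection as one of the choices. Truthful reporting is therefore dominant.

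For a fixed server, the payment is a sum over slots. The best schedule ending at $\tau$ consists of $\tau$ and the $w_i-1$ cheapest available earlier slots. A heap maintains these as $\tau$ increases. The preprocessing computes the yields and groups of Section 5.1. □

**(ii) Competitive Ratio.**

Lemma 5.3 compares the auction with allocations that can afford the reserve prices. The offline optimum may not be one of them. The next lemma repairs it by changing both servers and schedules.

**Lemma 5.5 (Rescheduling).** *Under Assumption 1, consider a feasible allocation in which each accepted bid $i$ has net value $v_i$. Each accepted bid can be given a random option $o'=(s',X')$ such that:*

*(a) $\mathbb E[v_{o'}]\ge(1-\varepsilon)v_i$;*

*(b) $\mathbb E\big[\pi_{is'}\sum_{t\in X'}\eta_t^{A_i}\big]\le\Lambda w_i\bar r_i$;*

*(c) in every slot, the expected use of each server capacity and of the cap is at most $1+\varepsilon$ times its limit.*

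*Proof.* We treat each support $A$ separately and omit the superscript. Suppose bid $i$ has option $(s,X)$. Put $\pi_i=\pi_{is}$ and $Q_i=\sum_{t\in X}\eta_t$. If $\pi_iQ_i\le\Lambda w_i\bar r_i$, the bid keeps its option and satisfies (a) and (b). Call the other bids *wasteful*, so that they satisfy
$$\pi_iQ_i>\Lambda w_i\bar r_i. \tag{5}$$

*Step 1: The new option.* The *level* of slot $t$ is the number $\kappa\in\{2^j:j\in\mathbb Z\}$ with $\kappa\le C_t<2\kappa$. Let $\mathcal T_\kappa=\{\sigma:C_\sigma\ge\kappa\}$, ordered by time. Move each wasteful bid as follows.

1. Among the slots $t\in X$ with $\eta_t\ge Q_i/(2w_i)$, choose an *anchor* with probability proportional to $\eta_t$. Let $\kappa$ be its level.
2. Keep the slots of $X\setminus\mathcal T_\kappa$. Replace $X\cap\mathcal T_\kappa$ by a block of equally many consecutive elements of $\mathcal T_\kappa$. Choose the block to contain the anchor and to lie between the first and last slots of $X\cap\mathcal T_\kappa$.
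3. Use the server at a uniformly random point of the band $(\kappa/2,\kappa]$ on the server line.

The block exists because that stretch of $\mathcal T_\kappa$ contains all of $X\cap\mathcal T_\kappa$, including the anchor. The new schedule has $w_i$ slots, starts no earlier than $X$, and ends no later. It is therefore admissible.

*Step 2: Two estimates.* Let $q_{it}$ be the probability that $t$ is the anchor of bid $i$. The eligible slots carry at least half of $Q_i$. By (5),
$$q_{it}\le\frac{2\eta_t}{Q_i}\le\frac{2\pi_i\eta_t}{\Lambda w_i\bar r_i}.$$
Bids with $q_{it}>0$ originally ran in slot $t$, so their powers sum to at most $E_t$. For a slot $t$ of level $\kappa$, it follows that
$$\sum_iw_i\bar r_iq_{it}\le\frac{2C_t}{\Lambda}\le\frac{4\kappa}\Lambda. \tag{6}$$

Now condition on an anchor $t$ of level $\kappa$, and let $\pi_i'$ be the expected new power of the bid. Its demand is dominated by $\bar r_i$ units of $A$. Lemma 5.1(b) gives
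$$\pi_i'\le\frac{2\bar r_i}{\eta_\sigma}\quad\text{for all }\sigma\in\mathcal T_\kappa. \tag{7}$$
Taking $\sigma=t$, and then using the eligibility of $t$ and (5), we obtain
$$\pi_i'\le\frac{4w_i\bar r_i}{Q_i}\le\frac{4\pi_i}\Lambda. \tag{8}$$

*Step 3: Claims (a) and (b).* The job finishes no later, so its gross value does not fall. By (8) and Assumption 1, its expected electricity cost is at most
$$hw_i\pi_i'\le(4/\Lambda)\,b_i(\max X)\le\varepsilon\,b_i(\max X).$$
This proves (a). In (b), the kept slots contribute at most $\pi_i'Q_i\le4w_i\bar r_i$ by (8). The block contributes at most $2w_i\bar r_i$ by (7). Since $\Lambda\ge6$, claim (b) follows.

*Step 4: The load from one level.* Fix a slot $\sigma$. Let $V_\kappa$ be the expected sum of $\bar r_i$ over the moved bids that have an anchor of level $\kappa$ and now run in $\sigma$. We claim that
$$V_\kappa\le8H\kappa/\Lambda. \tag{9}$$

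First suppose $\kappa\le C_\sigma$. Such a bid has both $\sigma$ and its anchor $t$ in its block. If they are $d$ positions apart in $\mathcal T_\kappa$, then $d+1\le w_i\le\theta$. By (6), anchor $t$ contributes at most $4\kappa/(\Lambda(d+1))$ to $V_\kappa$. There are at most two slots at each distance, and $\sum_{1\le j\le\theta}1/j\le H$. This gives (9).

Next suppose $\kappa>C_\sigma$. Then $\sigma$ is a kept slot, and $C_\sigma<C_t$ for the anchor $t$. By Lemma 5.1(a) and (5),
$$\eta_\sigma\ge\eta_t\ge\frac{Q_i}{2w_i}\ge\frac{\Lambda\bar r_i}{2\pi_i}.$$
So $\bar r_i\le2\pi_i\eta_\sigma/\Lambda$. All these bids originally ran in $\sigma$. Hence $V_\kappa\le2C_\sigma/\Lambda\le2\kappa/\Lambda$, which again gives (9).

*Step 5: Claim (c).* The bands are disjoint, and band $\kappa$ has length $\kappa/2$. By (9), the expected load per unit length of the server line is at most $16H/\Lambda$. Server $s$ has length $\min_{k\in A}c_{ks}$. The moved bids therefore use at most a $16H/\Lambda$ fraction of each of its capacities in slot $\sigma$.

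By (7) and (9), the levels $\kappa\le C_\sigma$ draw expected power at most
$$\sum_{\kappa\le C_\sigma}\frac{2V_\kappa}{\eta_\sigma}\le\frac{16H}{\Lambda\eta_\sigma}\cdot2C_\sigma=\frac{32H}{\Lambda}E_\sigma .$$
Bids with higher anchors use $\sigma$ only if they did so originally. By (8), they add at most $4E_\sigma/\Lambda$ in total.

The moved bids of one support thus use at most a $36H/\Lambda=\varepsilon2^{-K}$ fraction of every limit. Summing over supports and adding the unmoved bids proves (c). □

**Theorem 5.6.** *Under Assumption 1, and Assumption 2 with $\delta=1/(2N\lambda^2)$, the auction $A_{cap}$ has competitive ratio at most*
$$N\,(3+\ln R)\Big(1+\frac1H\Big)=N\Big(\ln\theta+4\ln(1+\ln\theta)+O(K)\Big).$$

*Proof.* We check the hypotheses of Lemma 5.3. The choice of $\delta$ gives $f_{oj}\le\lambda^{-2}$. For a server item that the option uses, $p_j^0f_{oj}=\varepsilon r_i^k\ge\varepsilon v_o/\theta\ge v_o/R$. For a power item that it uses, (4) fails. By (2) and Lemma 5.2,
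$$v_o\le\theta\underline r_i\le\frac{\theta2^K}{\varepsilon}\pi_{is}\eta_t^{A_i}\le\frac{\theta2^K\Gamma}{\varepsilon}\pi_{is}\eta_t^{\mathcal G}=Rp_j^0f_{oj}.$$

Apply Lemma 5.5 to an optimal allocation. The expected reserve cost of bid $i$ is at most $\varepsilon w_i\|r_i\|_1+\varepsilon w_i\bar r_i$, which is at most $2\varepsilon v_i$ by (2). Its expected net value minus reserve cost is therefore at least $(1-3\varepsilon)v_i$.

Multiply all option probabilities by $(1-\varepsilon)/((1+\varepsilon)N)$. By Lemma 5.5(c), the result respects all server capacities and draws total power at most $B_t$ in slot $t$. It is thus a fractional allocation of the items. Lemma 5.3 yields
$$(\lambda+2)\,ALG\ge\frac{(1-3\varepsilon)(1-\varepsilon)}{(1+\varepsilon)N}\,OPT\ge\frac{1-5\varepsilon}{N}\,OPT .$$
Finally, $\lambda+2=3+\ln R$ and $1/(1-5\varepsilon)\le1+1/H$. □

Neither the ratio nor the required $\delta$ depends on $S$, $T$, the caps or the efficiency spread.

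## 6 PEAK CHARGES AND OTHER VARIANTS

In this section, Assumption 1 remains in force and bids are sufficiently small. Asymptotic statements refer to $\theta\to\infty$ with $K$ fixed.

### 6.1 Peak Charges

ZLW also consider subtracting $h_{peak}$ times the largest per-slot power from the welfare. Theorem 4.4 applies to that model, since it contains the case $h_{peak}=0$. Like ZLW, we obtain an upper bound when each job can cover its own contribution to the peak.

**Corollary 6.1.** *Suppose every option $o=(s,X)$ of every bid $i$ satisfies $h_{peak}\pi_{is}\le\psi v_o$, where $\psi<1$. Then the bound of Theorem 5.6, divided by $1-\psi$, holds with peak charges.*

*Proof.* The peak is at most the sum of the powers of the accepted jobs. The auction therefore retains at least a $1-\psi$ fraction of its welfare, and the optimum does not increase. □

### 6.2 Restricted Demands and Restricted Hardware

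**Corollary 6.2.** *If all supports belong to a known family of $n$ nonempty sets and the number of server models is unrestricted, the optimal ratio is $(n+o(1))\ln\theta$.*

*Proof.* For the lower bound, make each set its own chain in Section 4.2. For the upper bound, use $n$ singleton groups in Section 5. □

In particular, if every job uses every resource, then $(1+o(1))\ln\theta$ is attainable on arbitrary hardware. Each additional support costs another $\ln\theta$ in the worst case.

**Theorem 6.3.** *For data centers with at most $m$ models and efficiency spread at most $\rho$, the optimal ratio is*
$$(1+o(1))\min\{N\ln\theta,\ \ln(\theta\rho)\},$$
*uniformly in $\rho\ge1$.*

*Proof.* If $N=1$, this follows from (1). Otherwise use Section 4.2 with $n=N$ and $M=\rho^{1/(N-1)}$. Let $\theta'=\theta/K^2\ge1$. By Lemma 4.3, $Y_l\supseteq[KM^l,\theta'KM^l]$. The ratio is thus at least
$$\ln\theta'+(N-1)\min\{\ln M,\ln\theta'\}=\min\{N\ln\theta',\ln(\theta'\rho)\}.$$

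Theorem 5.6 gives the first upper bound. For the second, keep the server items and sell each cap as a single item, with no exemptions and reserve price $\varepsilon E_t/\max a_{ks}$. By (2), every option has reserve cost at most $2\varepsilon v_o$, and $v_o\le\theta\pi_{is}/\min a_{ks}$. Lemma 5.3 applies with $R=\theta\rho/\varepsilon$, and gives the ratio
$$\frac{3+\ln(\theta\rho/\varepsilon)}{1-2\varepsilon}=(1+o(1))\ln(\theta\rho). \qquad\square$$

### 6.3 Arbitrary Calendars

ZLW suggest applying their compact exponential framework to other scheduling constraints. Consider the *calendar model*, in which each bid lists its admissible sets of $w_i$ slots. The moves in Lemma 5.5 are no longer available, and the optimal ratio changes.

**Theorem 6.4.** *For fixed $K$ and $m$, the optimal ratio in the calendar model is $(mK+o(1))\ln\theta$. For $\theta\ge2$, it is at least $mK(1+\ln(\theta/2))$, even if each bid requests one resource in one prescribed pair of slots.*

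*Proof.* *Upper bound.* Keep the server items. Split each cap into $mK$ equal items indexed by pairs $(\mu,k)$, with reserve price $\varepsilon/(Ka_{k\mu})$ per unit of power. A job on model $\mu$ draws all its power from the item whose $k$ maximizes $a_{k\mu}r_i^k$.

For this $k$ we have $a_{k\mu}r_i^k\le\pi_{is}\le Ka_{k\mu}r_i^k$. So Lemma 5.3 applies with $R=K\theta/\varepsilon$, and every option has reserve cost at most $2\varepsilon v_o$. The optimum scaled by $1/(mK)$ is a fractional allocation of the items. The ratio is therefore at most $mK(3+\ln R)/(1-2\varepsilon)$.

*Lower bound.* Let electricity be free, and fix integers $M>\theta$ and $D\ge2$. There are $m$ servers. For the pair $(k,s)$, put $l=(s-1)K+k$ and set
$$a_{ks}=M^{-l},\qquad c_{ks}=c_s=D^{m-s}M^{mK}.$$
Servers with larger indices are more efficient but smaller. There are $B=c_1$ *scarce* slots with cap $1$, and sufficiently many *ample* slots whose caps never bind. All bids arrive in the first slot.

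A phase is specified by $(k,s)$ and a value $v\in[2,\theta]$. Divide the scarce slots into batches of size $c_s/M^l$, and give each batch a fresh ample slot. For each scarce slot, small bids request a total of $M^l$ units of resource $k$, at value $v$ per unit. They must run in that slot and in the ample slot of its batch.

Server $s$ can serve the entire phase. This earns $By$, where $y=vM^l$.

In each ample slot, the servers $s'>s$ have total capacity at most $2c_s/D$. They can therefore serve at most a $2/D$ fraction of the phase. On every other server, the phase earns at most $y$ per unit of power drawn in scarce slots. The scarce slots supply total power $B$.

Lemma 4.1 now applies with $\xi=2/D$ and any finite increasing choice of values from $Y=\bigcup_{l\le mK}[2M^l,\theta M^l]$. For a fixed choice, let $D\to\infty$. Then refine the choice and let $M\to\infty$. By (3), the bound tends to $mK(1+\ln(\theta/2))$. □

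## 7 CONCLUSION

For small bids that cover their electricity cost, the optimal ratio of an online cloud auction under an EDR cap is $(N(K,m)+o(1))\ln\theta$ for fixed $K$. The coefficient counts the efficiency scales that the hardware can create. With deadlines, rescheduling keeps this count at most $2^K-1$, however diverse the servers are. With arbitrary calendars, every new server model adds $K$ to it.

Our results concern the worst case, and we have not evaluated the auction on traces. We leave open the second-order term in (1), and the effect of peak charges that exceed the value of individual bids.
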